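# Limits of Instrument Design for a Fixed Linear IV Estimator

Claude

*Autonomous unpublished manuscript*

## Abstract

Chandak et al. (2024) propose to tune the randomization of an instrument to whichever estimator will analyze the experiment. We determine how much this can guarantee in their linear setting: a binary instrument, a linear conditional treatment effect, the unweighted IV estimator, and the asymptotic mean-squared error of a single policy. The data-generating process is known to the designer. Let $\kappa$ be the factor by which the ratio of compliance to noise variance varies across contexts. Against the efficiently weighted estimator, uniform randomization can lose a factor of about $\kappa/4$. We show that, as $\kappa\to\infty$ and in the worst case over all dimensions, the best design loses $(1+o(1))\kappa/\ln\kappa$. A scan over at most $\ln^2\kappa$ explicit designs attains this bound. The same quantity is the threshold for efficient computation. When the evaluation distribution is part of the input, it is NP-hard to tell whether some design makes the estimator nearly efficient or no design is appreciably better than uniform. When the error is evaluated on the experimental population, the optimal design is NP-hard to approximate within a factor $\Omega(\kappa/\ln\kappa)$.

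## 1 Introduction

When a treatment can be encouraged but not assigned, an experimenter controls two things: how encouragements are randomized, and how the data are analyzed. The DIA framework of Chandak et al. (2024) optimizes the first and treats the second as a black box. This is attractive because the estimator is often fixed in advance, by convention or by software.

Their Appendix C shows that the choice of estimator matters for the design. With the unweighted IV estimator, it can be optimal to stop randomizing people who rarely comply, although their data are informative. The authors solve several special cases and observe that the general problem does not appear to separate across contexts. This leaves two questions. How much of the efficiency lost by a fixed estimator can design recover? And can a good design be found at all?

We answer both in the worst case, for the asymptotic error of that estimator under a single policy. The relevant parameter is the spread $\kappa$ of compliance divided by noise variance.

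**1. A sharp statistical limit.** The Kantorovich inequality bounds the efficiency loss of uniform randomization by about $\kappa/4$. We give explicit designs that reduce the bound to $(1+o(1))\kappa/\ln\kappa$ (Theorem 1). We also construct high-dimensional instances on which no design does better (Theorem 2). In the worst case, design therefore recovers only a logarithmic factor of what reweighting recovers.

**2. A sharp computational limit.** Some instances do admit a nearly efficient design, but recognizing them is NP-hard. For general evaluation distributions, no polynomial-time method improves on the approximation factor of our scan by more than $1+o(1)$, unless P = NP (Theorem 3). For the population error used in their Appendix C, the same holds up to an absolute constant (Theorem 4).

The lower bounds hold with homoskedastic noise, two compliance levels and full knowledge of the model. Better estimates of the objective or its gradient cannot remove them.

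The closest earlier results are the examples in Chandak et al. and the Kantorovich bound. Appendix A discusses other related work.

## 2 Background and Problem Setup

Let the context $X$ take values $x_1,\dots,x_N$, which span $\mathbb R^d$, with probabilities $p_i>0$. In context $i$, a policy sets the binary instrument $Z$ to $1$ with probability $\pi_i$. The binary treatment $A$ has compliance

$$\gamma_i=\Pr(A=1\mid x_i,Z=1)-\Pr(A=1\mid x_i,Z=0)>0.$$

The outcome satisfies

$$Y=\theta_0^\top X\,A+f_0(X)+U,\qquad \mathbb E[U\mid X,Z]=0,\qquad \mathbb E[U^2\mid x_i,Z]=\sigma_i^2>0,$$

where $U$ may be correlated with $A$. We take $f_0$ as known. The estimator $\hat\theta$ sets the sample average of

$$\big(Y-\theta^\top XA-f_0(X)\big)\,X\,\big(Z-\pi(X)\big)\tag{1}$$

to zero. Its error is $(\hat\theta-\theta_0)^\top V(\hat\theta-\theta_0)$ for a given $V\succ0$. Appendix C of Chandak et al. uses $V=\mathbb E[XX^\top]$, which we call the *population loss*. Their main problem statement allows any fixed evaluation distribution, and hence any $V$.

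The policy matters only through the *design* $w_i=4\pi_i(1-\pi_i)\in[0,1]$. Uniform randomization is $w=\mathbf 1$. Put $M_i=p_i\sigma_i^2x_ix_i^\top$ and $a_i=\gamma_i/\sigma_i^2$, and define

$$J(w)=\sum_i w_ia_iM_i,\qquad \Sigma(w)=\sum_i w_iM_i,\qquad C(w)=J(w)^{-1}\Sigma(w)J(w)^{-1}.$$

With $n$ samples, the limiting distribution of $n$ times the error has mean $4\mathcal L(w)$, where

$$\mathcal L(w)=\operatorname{tr}\big(VC(w)\big).$$

This is the criterion in Lemma 1 of Chandak et al. We set $\mathcal L(w)=\infty$ if $J(w)$ is singular.

The efficient estimator multiplies (1) by $a_i$ in context $i$ (Chamberlain, 1987). Under uniform randomization its loss is

$$\mathcal L^*=\operatorname{tr}(VC^*),\qquad C^*=\Big(\sum_i a_i^2M_i\Big)^{-1}.$$

Taking a Schur complement in $\sum_i w_i\begin{pmatrix}M_i&a_iM_i\\a_iM_i&a_i^2M_i\end{pmatrix}\succeq0$ gives

$$C(w)\succeq\Big(\sum_i w_ia_i^2M_i\Big)^{-1}\succeq C^*.\tag{2}$$

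An instance has *spread at most $\kappa$* if $\max_i a_i\le\kappa\min_i a_i$. The matrix Kantorovich inequality (Marshall and Olkin, 1990) then gives $\mathcal L(\mathbf 1)\le\frac{(1+\kappa)^2}{4\kappa}\mathcal L^*$.

**Problem Statement:** We study $\mathrm{OPT}=\min_w\mathcal L(w)$. We ask how large $\mathrm{OPT}/\mathcal L^*$ can be, and how well OPT can be approximated in polynomial time from rational data $(p_i,x_i,\gamma_i,\sigma_i^2,V)$.

Throughout, $\kappa\ge2$ is an integer, $\varepsilon=1/\kappa$, $\eta=\ln\ln\kappa/\ln\kappa$ and $H_k=\sum_{j\le k}1/j$. Constants in $O(\cdot)$ are absolute. An instance is *two-level* if every $\sigma_i=1$ and every $\gamma_i\in\{\varepsilon,1\}$. We call the two kinds of context *weak* and *strong*. Any such instance can be realized with one-sided noncompliance.

## 3 Approach

Weights enter $J$ linearly and $\Sigma$ quadratically, whereas a design enters both linearly. This is why design cannot simply imitate reweighting. There are two obstacles to a sharp analysis.

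- **Challenge 1:** Weak contexts can be essential in some directions of $\mathbb R^d$ and harmful in others. A good design must balance all directions at once.
- **Challenge 2:** The designer controls each context separately and can rotate $J$ and $\Sigma$ by favoring some feature vectors. A lower bound must exclude all such choices.

### 3.1 A One-Parameter Scan

Fix integers $r\ge2$ and $m\ge1$. Let $t_j=(1-1/r)^{m-j}$ for $0\le j\le m$, and let $\tau=t_0$. For $1\le j\le m$, define

$$w^j_i=\begin{cases}1&\text{if }a_i>\tau\max_l a_l,\\ t_j&\text{otherwise.}\end{cases}\tag{3}$$

The scan returns the $w^j$ with the smallest loss. It addresses Challenge 1 because each direction suffers the full Kantorovich loss only over a bounded range of $\ln t_j$.

### 3.2 Blocks of Contexts

For Challenge 2, we show that many contexts can be made to act as a single one. A *block instance* in dimension $b$ consists of a matrix $V\succ0$ and pairs $(a_i,M_i)$ with $\sum_iM_i\succ0$. Here $a_i\in\{\varepsilon,1\}$ and $M_i=p_iB_iB_i^\top$, with $p_i>0$ rational and $B_i\in\mathbb Z^{b\times c}$. The matrices $M_i$ may have any rank, but the designer has only one weight per block. Define $\bar{\mathcal L}$, $\bar{\mathcal L}^*$ and $\overline{\mathrm{OPT}}$ by the formulas of Section 2.

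**Lemma 1.** *Take a block instance, a number $\Lambda\ge1$, and an integer*

$$Q\ge\max\Big\{\Lambda,\ b,\ c,\ \sum_i\operatorname{tr}M_i,\ \|V\|,\ \|V^{-1}\|\Big\}.$$

*In time polynomial in $Q$ and the input size, one can construct a two-level instance of dimension $36bQ^{20}$ such that, up to a common known factor in all losses,*

$$\mathcal L^*=\bar{\mathcal L}^*,\qquad \mathcal L(\mathbf 1)=\bar{\mathcal L}(\mathbf 1),\qquad \min\{\overline{\mathrm{OPT}},\Lambda\}-1\le\mathrm{OPT}\le\overline{\mathrm{OPT}}.$$

*If $V=\sum_iM_i$, the new instance has the population loss.*

### 3.3 A Ladder of Directions

In one dimension, a design with strong mass $y$ and weak mass $t$ has variance

$$\varphi(y,t)=\frac{y+t}{(y+\varepsilon t)^2}.$$

Weak mass does the most harm near $t=\kappa y$. We use directions with strong masses $\Delta,2\Delta,\dots,k\Delta$, so that a wide range of values of $t$ is harmful somewhere.

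**Lemma 2.** *Let $\Delta>0$, $k\ge1$ and $t\in[0,1]$.*

*(a) $\displaystyle\sum_{j=1}^k\varphi(j\Delta,t)\le\frac{H_k+\kappa\,1\{t>0\}}{\Delta}$.*

*(b) If $t>0$ and $0\le y_j\le j\Delta$, then $\displaystyle\sum_{j=1}^k\varphi(y_j,t)\ge\frac{\kappa}{\Delta}\Big(\frac{t}{t+\kappa\Delta}-\frac1{1+k\kappa\Delta}\Big)$.*

The ladder thus costs $H_k/\Delta$ when it receives no weak mass, and about $\kappa/\Delta$ when it receives a non-negligible amount. The ratio $\kappa/H_k$ is the source of all four bounds below.

## 4 Theory

Proofs are in Appendices B–E. We begin with the guarantee of the scan.

**Theorem 1.** *For every instance of spread at most $\kappa$, in any dimension and for any $V$, the designs (3) satisfy*

$$\frac1m\sum_{j=1}^mC(w^j)\preceq\Big(\frac1\tau+\frac{\kappa r}{m}\Big)C^*.$$

*For large $\kappa$, take $r=\lceil\ln\kappa\rceil$ and $m=\lfloor(r-1)\ln(\kappa/\ln^2\kappa)\rfloor\le\ln^2\kappa$. Then*

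$$\min_j\mathcal L(w^j)\le(1+O(\eta))\,\frac{\kappa}{\ln\kappa}\,\mathcal L^*.$$

Since $\mathcal L^*\le\mathrm{OPT}$, this is also an approximation guarantee. The next result shows that unlimited computation does not improve the comparison with $\mathcal L^*$.

**Theorem 2.** *For every large $\kappa$ there is a two-level instance with the population loss, of dimension polynomial in $\kappa$, such that*

$$\mathrm{OPT}\ge(1-O(\eta))\,\frac{\kappa}{\ln\kappa}\,\mathcal L^*\qquad\text{and}\qquad\mathcal L(\mathbf 1)\le(1+O(\eta))\,\mathrm{OPT}.$$

By (2) and Theorem 1, the ratio $\mathrm{OPT}/\mathcal L^*$ always lies between $1$ and about $\kappa/\ln\kappa$. It is hard to distinguish the two ends of this range.

**Theorem 3.** *There is an absolute constant $C_0$ such that the following problem is NP-hard for every fixed large $\kappa$. The input is a two-level instance, with dimension and $V$ part of the input, that satisfies $\mathcal L(\mathbf 1)\le(1+C_0\eta)\frac{\kappa}{\ln\kappa}\mathcal L^*$. The task is to distinguish*

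$$\mathrm{OPT}\le(1+C_0\eta)\,\mathcal L^*\qquad\text{from}\qquad\mathrm{OPT}\ge(1-C_0\eta)\,\frac{\kappa}{\ln\kappa}\,\mathcal L^*.$$

In the first case design is essentially as good as reweighting. In the second, uniform randomization is essentially optimal. The loss of a rational design can be computed exactly in polynomial time. So unless P = NP, the best polynomial-time approximation factor is $(1+o(1))\kappa/\ln\kappa$, and the scan attains it.

The order of this threshold does not depend on the freedom to choose $V$.

**Theorem 4.** *There is an absolute constant $c_0>0$ such that, for every fixed large $\kappa$, it is NP-hard to approximate OPT within a factor $c_0\kappa/\ln\kappa$ on two-level instances with the population loss and unrestricted dimension.*

## 5 Examples

The instances above have large dimension. Two small cases show where the difficulty begins. Their proofs are in Appendix F.

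**A. Dimension matters.** With one feature, design recovers all but a logarithmic factor of the lost efficiency. With two features the loss can already be polynomial.

**Proposition 1.** *If $d=1$ and the spread is at most $\kappa$, then $\mathrm{OPT}\le(1+\frac12\ln(2\kappa))\mathcal L^*$. For $d=2$ there is a two-level instance, with a continuous covariate and a suitable $V$, for which $\mathrm{OPT}\ge\kappa^{2/5}\mathcal L^*/24$.*

**B. Local search can miss the logarithmic gain.** DIA starts from uniform randomization and follows gradients. Even with the exact objective $\mathcal L$, that starting point can be a trap.

**Proposition 2.** *There is a two-level instance with $d=1$, two contexts and the population loss in which uniform randomization is a strict local minimum and $\mathcal L(\mathbf 1)\ge\frac{\kappa+1}4\,\mathrm{OPT}$.*

## 6 Conclusion

For the unweighted linear IV estimator, $\kappa/\ln\kappa$ is the worst-case price of keeping the estimator fixed. It is also the threshold for approximating the best design. Efficient reweighting removes both obstacles, since uniform randomization then attains $\mathcal L^*$.

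These are worst-case statements for large $\kappa$, and they are consistent with the empirical gains reported for DIA. They concern the asymptotic loss of one policy and do not cover adaptive rules whose allocation fails to converge. We have not determined the best constant in Theorem 4, or the exact growth of $\mathrm{OPT}/\mathcal L^*$ in a fixed dimension $d\ge2$.

# Appendix

## A Extended Discussion on Related Work

Later work on instrument design chooses the estimator together with the design. Oprescu et al. (2025) attain the efficiency bound for an average effect with a binary instrument. Zhao et al. (2024) identify the best treatment in a linear structural model. Neither addresses the limits of design for a prescribed estimator.

The inefficiency of unweighted estimators under a given design is classical (Bloomfield and Watson, 1975; Marshall and Olkin, 1990). Bryan et al. (2024) study which imperfect weights improve on no weights. Selection without reweighting appears in the trimming rules of Crump et al. (2009), which resemble our one-dimensional rule. It also appears in Kolossov et al. (2023). Dette et al. (2016) study nonconvex design criteria under correlated errors, and attain efficiency by adding signs or matrix weights to the estimator. We know of no earlier tight bound on what design alone achieves in terms of the spread.

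The hardness results of Nikolov et al. (2019) and Bansal and Xu (2026) concern discrete selection problems whose continuous relaxations are convex. Our problem is already continuous, and its hardness comes from the sandwich form of $C(w)$.

Several proof devices are borrowed. Lemma 1 uses the sample spaces of Alon et al. (1986) and a standard Bessel argument. The list decoding and covering gadget in Theorem 4 follow the set-cover reductions of Lund and Yannakakis (1994) and Feige (1998). The first part of Proposition 1 is the usual comparison of weak and strong $L^2$ norms.

## B Guarantee for the Scan

**Proof of Theorem 1.** Rescaling all $a_i$ multiplies $C(w)$ and $C^*$ by the same factor, so assume $a_i\in[\varepsilon,1]$ and $\max_i a_i=1$. Let

$$J_+=\sum_{a_i>\tau}a_iM_i,\qquad J_-=\sum_{a_i\le\tau}a_iM_i,\qquad J_j=J_++t_jJ_-\succ0.$$

Then $J(w^j)=J_j$ and $\Sigma(w^j)\preceq J_+/\tau+\kappa t_jJ_-$. Also $\sum_i a_i^2M_i\preceq J_++\tau J_-=J_0$, so $J_0^{-1}\preceq C^*$.

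For the first part of $\Sigma(w^j)$, we have $J_j^{-1}J_+J_j^{-1}\preceq J_j^{-1}\preceq J_0^{-1}$.

For the second part, any positive definite $P$ and $S$ satisfy

$$P^{-1}-S^{-1}-S^{-1}(S-P)S^{-1}=(P^{-1}-S^{-1})P(P^{-1}-S^{-1})\succeq0.$$

Take $P=J_{j-1}$ and $S=J_j$. Since $t_jJ_-=r(J_j-J_{j-1})$, we obtain

$$C(w^j)\preceq\frac1\tau J_0^{-1}+\kappa r\big(J_{j-1}^{-1}-J_j^{-1}\big).$$

Averaging over $j$ telescopes and proves the matrix inequality.

For the stated $r$ and $m$, we have $\tau\ge e^{-m/(r-1)}\ge\ln^2\kappa/\kappa$ and $r/m=(1+O(\eta))/\ln\kappa$. Taking the trace against $V$ finishes the proof. ∎

## C Proofs of the Lemmas

**Proof of Lemma 1.** Part A constructs the instance. Part B shows that a design of small loss has well-conditioned block averages. Part C compares the two losses.

**Part A.** Let $D=36Q^{20}$. Alon et al. (1986) construct, in polynomial time, a multiset $\mathcal G\subset\{\pm1\}^{cD}$ in which any four coordinates of a uniform element are independent and uniform.

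For each block $i$ and each $g\in\mathcal G$, create a context with feature vector $(B_i\otimes I_D)g$, mass $p_i/|\mathcal G|$, compliance $a_i$ and noise variance $1$. Evaluate with $\tilde V=V\otimes I_D/D$. Normalizing the masses, or rescaling $\tilde V$, multiplies all losses by a common factor.

Since $\mathbb E_g[gg^\top]=I$, a design that is constant on blocks has exactly its block loss. This gives $\mathcal L(\mathbf 1)=\bar{\mathcal L}(\mathbf 1)$ and $\mathrm{OPT}\le\overline{\mathrm{OPT}}$. The same identity gives $\mathcal L^*=\bar{\mathcal L}^*$ and the claim about the population loss.

The contexts can be made to have distinct feature vectors. Multiply block $i$'s vectors by a prime $s_i$ and divide their masses by $s_i^2$, using distinct primes larger than every original coordinate in absolute value. No loss changes, and nonzero vectors from different blocks become distinct. Then drop zero vectors and merge repeats within blocks. This only restricts the designs, and it keeps those that are constant on blocks.

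It remains to prove the lower bound. Fix $w$ with $\mathcal L(w)\le\Lambda$, and let $t_i=\mathbb E_g[w_{i,g}]$. We show that $\mathcal L(w)\ge\bar{\mathcal L}(t)-1$. Write $J,\Sigma,C$ for the matrices of $w$. Let $\bar J=J(t)\otimes I_D$ and $\bar\Sigma=\Sigma(t)\otimes I_D$, where $J(t)$ and $\Sigma(t)$ are the block matrices.

The diagonal entries of $\mathbb E_g[w_{i,g}gg^\top]$ equal $t_i$. The functions $g_lg_{l'}$, for $l<l'$, are orthonormal. Bessel's inequality therefore gives $\|\mathbb E_g[w_{i,g}gg^\top]-t_iI\|_F^2\le2$. Summing over blocks,

$$\|J-\bar J\|_F\le2Q,\qquad\|\Sigma-\bar\Sigma\|_F\le2Q.$$

We also have $\|\Sigma\|\le Q$, because $\Sigma\preceq\sum_iM_i\otimes I_D$.

**Part B.** From $\mathcal L(w)\le Q$ and $\|V^{-1}\|\le Q$ we get $\operatorname{tr}C\le DQ^2$. Since $\Sigma\succeq J$, we have $J^{-1}\preceq C$.

Take a unit vector $u\in\mathbb R^b$. The vectors $z_l=u\otimes e_l$, for $l\le D$, are orthonormal. For every $g$, Cauchy–Schwarz gives $(z_l^\top(B_i\otimes I_D)g)^2\le c\|B_i^\top u\|^2$. Hence $z_l^\top Jz_l\le c\,u^\top J(t)u$, and

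$$DQ^2\ge\operatorname{tr}J^{-1}\ge\sum_l\frac1{z_l^\top Jz_l}\ge\frac{D}{c\,u^\top J(t)u}.$$

Thus $J(t)$ is invertible and $\|\bar J^{-1}\|\le Q^3$.

**Part C.** Let

$$P=\bar J^{-1}\tilde V^{1/2},\qquad \bar F=\Sigma^{1/2}P,\qquad F=\Sigma^{1/2}J^{-1}\tilde V^{1/2}.$$

Then $\|P\|^2\le Q^7/D$, $\|F\|_F^2=\mathcal L(w)$ and $\operatorname{tr}(P^\top\bar\Sigma P)=\bar{\mathcal L}(t)$. It follows that

$$\|\bar F\|_F^2\ge\bar{\mathcal L}(t)-\sqrt{bD}\,\|P\|^2\|\Sigma-\bar\Sigma\|_F\ge\bar{\mathcal L}(t)-\frac{2Q^{10}}{\sqrt D}.$$

Next, $F-\bar F=\Sigma^{1/2}J^{-1}(\bar J-J)P$ and $\|\Sigma^{1/2}J^{-1}\|_F^2=\operatorname{tr}C\le DQ^2$. Therefore

$$|\langle F-\bar F,\bar F\rangle|\le\|\bar F\|\,\|P\|\,\|\Sigma^{1/2}J^{-1}\|_F\,\|\bar J-J\|_F\le\frac{2Q^{10}}{\sqrt D}.$$

Finally,

$$\mathcal L(w)\ge\|\bar F\|_F^2+2\langle F-\bar F,\bar F\rangle\ge\bar{\mathcal L}(t)-\frac{6Q^{10}}{\sqrt D}=\bar{\mathcal L}(t)-1.\qquad∎$$

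**Proof of Lemma 2.** The case $t=0$ is immediate. For $t>0$, the function $\psi(x)=t/(x\Delta+\varepsilon t)^2$ is decreasing, and

$$\int_x^\infty\psi=\frac\kappa\Delta\cdot\frac{t}{t+x\kappa\Delta}.$$

For (a), use $\varphi(j\Delta,t)\le1/(j\Delta)+\psi(j)$ and $\sum_j\psi(j)\le\int_0^\infty\psi$. For (b), use $\varphi(y_j,t)\ge\psi(j)$, then $\sum_j\psi(j)\ge\int_1^{k+1}\psi$, and then $t\le1$. ∎

## D The Statistical Lower Bound

**Proof of Theorem 2.** Let $r=\lceil\ln\kappa\rceil$, $k=r\kappa$ and $\Delta=\varepsilon^2$. On coordinates $0,\dots,k$, take one weak block $I$ and one strong block $\operatorname{diag}(0,\Delta,\dots,k\Delta)$. Let $V$ be their sum, so that $I\preceq V\preceq(1+r/\kappa)I$. Then

$$\bar{\mathcal L}^*\le\Big(1+\frac r\kappa\Big)\sum_{j=0}^k\frac1{j\Delta+\varepsilon^2}=\Big(1+\frac r\kappa\Big)\kappa^2H_{k+1}=(1+O(\eta))\,\kappa^2\ln\kappa.$$

A design with finite loss gives the weak block a weight $t>0$. Coordinate $0$ then costs $\kappa^2/t\ge\kappa^3\varepsilon/(t+\varepsilon)$. By Lemma 2(b), the other coordinates cost at least $\kappa^3\big(\frac t{t+\varepsilon}-\frac1{r+1}\big)$. Adding the two gives $\overline{\mathrm{OPT}}\ge\kappa^3r/(r+1)$.

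By Lemma 2(a), $\bar{\mathcal L}(\mathbf 1)\le(1+r/\kappa)\kappa^2(1+H_k+\kappa)$. Apply Lemma 1 with $\Lambda=\kappa^3$ and $Q$ polynomial in $\kappa$. ∎

## E The Computational Lower Bounds

### E.1 Proof of Theorem 3

We use the following form of the PCP theorem (Arora et al., 1998; Feige, 1998). Consider formulas in which each clause contains three distinct variables and each variable occurs in exactly five clauses. For some absolute $\delta>0$, it is NP-hard to distinguish satisfiable formulas from those in which every assignment violates at least a $\delta$ fraction of the clauses.

**Part A: Construction.** Suppose there are $\nu$ variables and $m=5\nu/3$ clauses. Set $r=\lceil\ln\kappa\rceil$, $\Delta=\varepsilon^2/r$ and $k=r^2\kappa$.

The coordinate vectors are $e_\alpha$ for each clause $\alpha$, $h_j$ for each $j\le k$, and $u_{v,j}$ for each variable $v$ and each $j\le k$. Each literal $(v,\pm)$ has the weak block

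$$M_{v,\pm}=\sum_{\alpha\ni(v,\pm)}e_\alpha e_\alpha^\top+\sum_{j=1}^k(u_{v,j}\pm h_j)(u_{v,j}\pm h_j)^\top.$$

There is one strong block, $2\nu\Delta\sum_j j\,h_jh_j^\top$. The matrix $V$ is diagonal, with entry $3r/(\delta^2m)$ on $e_\alpha$, entry $2\nu$ on $h_j$, and entry $1/(\nu k)$ on $u_{v,j}$.

The cross terms cancel in $M_{v,+}+M_{v,-}$, so $\sum_i a_i^2M_i$ is diagonal. Its entries on $e_\alpha$, $h_j$ and $u_{v,j}$ are $3\varepsilon^2$, $2\nu(j\Delta+\varepsilon^2)$ and $2\varepsilon^2$. Hence

$$\bar{\mathcal L}^*=r\kappa^2\Big(\sum_{j=1}^k\frac1{j+r}+\frac1{\delta^2}+\frac1{2r}\Big)=r\kappa^2\big(\ln\kappa+O(\ln\ln\kappa)\big).\tag{4}$$

The matrices $J(\mathbf 1)$ and $\Sigma(\mathbf 1)$ are diagonal too. Lemma 2(a) gives

$$\bar{\mathcal L}(\mathbf 1)\le r\kappa^2\big(\kappa+H_k+\delta^{-2}+1\big).\tag{5}$$

**Part B: The loss of a design.** Consider a design of finite loss, with literal weights $t_{v,\pm}$ and strong weight $y$. Let $c_\alpha$ be the total weight of the literals in clause $\alpha$. Finiteness forces $c_\alpha>0$ and $t_{v,+}+t_{v,-}>0$. Define

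$$T=\frac1{2\nu}\sum_v\frac{4t_{v,+}t_{v,-}}{t_{v,+}+t_{v,-}},\qquad\text{so that}\qquad\frac1\nu\sum_v\min(t_{v,+},t_{v,-})\le T\le1.$$

For the vector $z=h_j-\sum_v\frac{t_{v,+}-t_{v,-}}{t_{v,+}+t_{v,-}}u_{v,j}$, direct multiplication gives

$$Jz=2\nu(yj\Delta+\varepsilon T)h_j,\qquad\Sigma z=2\nu(yj\Delta+T)h_j.$$

Since $z^\top h_j=1$, we get $h_j^\top Ch_j=\varphi(yj\Delta,T)/(2\nu)$. Also $e_\alpha^\top Ce_\alpha=\kappa^2/c_\alpha$. Thus

$$\bar{\mathcal L}=\sum_j\varphi(yj\Delta,T)+\frac{3r\kappa^2}{\delta^2m}\sum_\alpha\frac1{c_\alpha}+\frac1{\nu k}\sum_{v,j}u_{v,j}^\top Cu_{v,j}.\tag{6}$$

**Part C: Satisfiable formulas.** Give weight $1$ to the strong block and to the true literals of a satisfying assignment, and weight $0$ to the rest. Let $s_v$ be the sign of the true literal of $v$.

The matrices $J$ and $\Sigma$ are then positive combinations of the outer products of the basis $\{e_\alpha,\ h_j,\ u_{v,j}+s_vh_j\}$. So $J$ is invertible. Expanding $u_{v,j}$ in this basis gives

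$$u_{v,j}^\top Cu_{v,j}=\kappa^2+\frac1{2\nu j\Delta}\le2r\kappa^2.$$

Moreover $T=0$ and every $c_\alpha\ge1$. By (6),

$$\overline{\mathrm{OPT}}\le r\kappa^2\big(H_k+3\delta^{-2}+2\big)=r\kappa^2\big(\ln\kappa+O(\ln\ln\kappa)\big).\tag{7}$$

**Part D: Formulas far from satisfiable.** Take any design of finite loss. If $T\ge\varepsilon$, Lemma 2(b) bounds the first term of (6) below by $r\kappa^3(r-1)/(r+1)$.

If $T<\varepsilon$, declare the heavier literal of each variable true, breaking ties arbitrarily. This assignment violates a set $\mathcal A$ of at least $\delta m$ clauses. These clauses contain only lighter literals, so

$$\sum_{\alpha\in\mathcal A}c_\alpha\le5\sum_v\min(t_{v,+},t_{v,-})\le5\nu T<3m\varepsilon.$$

Cauchy–Schwarz gives $\sum_{\alpha\in\mathcal A}1/c_\alpha\ge\delta^2m\kappa/3$. The second term of (6) is therefore at least $r\kappa^3$. Combining the two cases,

$$\overline{\mathrm{OPT}}\ge r\kappa^3\,\frac{r-1}{r+1}.\tag{8}$$

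Apply Lemma 1 with $\Lambda=r\kappa^3$. For fixed $\kappa$, one can take $Q$ polynomial in $\nu$. The theorem follows from (4), (5), (7) and (8). ∎

### E.2 Proof of Theorem 4

A Label Cover instance is a bipartite graph with edge set $E$, a label set $[R]$, and maps $\rho_e:[R]\to[R]$. An edge is satisfied if $\rho_e$ maps its left label to its right label. There is an absolute $C_1$ such that, for each $\delta\le1/2$ and some $R\le\delta^{-C_1}$, it is NP-hard to distinguish instances where all edges can be satisfied from those where at most a $\delta$ fraction can (Arora et al., 1998; Raz, 1998). We take $\delta=1/(4\kappa^2)$ and $\kappa\ge3$.

**Part A: Construction.** Let $\Delta=1/(\kappa R)^2$ and $k=3\kappa R^2$. Let $\Omega$ be the set of all maps $\omega:[R]\to[\kappa]$, which has constant size for fixed $\kappa$.

Each edge has $R|\Omega|$ *edge coordinates*. There is also a *vertex coordinate* $(e,v,\omega,j)$ for each edge $e$, endpoint $v$ of $e$, $\omega\in\Omega$ and $j\le k$. All blocks are diagonal, and they are of three kinds.

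1. For each edge $e$ and label $\ell$, a weak block $(e,\ell)$ *proposes* $\ell$ at the left endpoint and $\rho_e(\ell)$ at the right endpoint. It has entry $1$ on the edge coordinates of $e$. If it proposes $\ell'$ at $v$, it has entry $1/(R\deg v)$ on every coordinate $(e',v,\omega,j)$ with $\omega(\ell')=1$.
2. For each pair $(v,\omega)$, one weak filler block raises the total weak mass on all coordinates $(e',v,\omega,j)$ to exactly $1$. This is possible because only $R\deg v$ blocks make a proposal at $v$.
3. One strong block has entry $j\Delta$ on every coordinate $(e,v,\omega,j)$.

Each block has the form $pBB^\top$ with polynomially many columns, obtained by repeating coordinate vectors. Let $V$ be the sum of all blocks. Its entries are $R$ on edge coordinates and $1+j\Delta\in[1,2]$ on vertex coordinates.

For a design, let $c_e$ be the total weight of the blocks $(e,\ell)$, and let $y$ be the strong weight. The weak mass $t_{v,\omega}\in[0,1]$ on $(e,v,\omega,j)$ does not depend on $e$ or $j$. In units of $|E||\Omega|/\Delta$, the loss is

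$$\frac1{|E|}\sum_e\Big(\frac1{c_e}+\sum_{v\in e}\Phi_v\Big),\qquad\Phi_v=\frac{\Delta}{|\Omega|}\sum_{\omega,j}(1+j\Delta)\,\varphi(yj\Delta,t_{v,\omega}).\tag{9}$$

**Part B: Satisfiable instances.** Fix a satisfying labeling. Give weight $1$ to the strong block and, on each edge, to the block that proposes this labeling. Give weight $0$ to all other blocks.

Then $c_e=1$. Only one label is proposed with positive weight at each vertex, so $t_{v,\omega}>0$ for only a $1/\kappa$ fraction of the maps $\omega$. Lemma 2(a) gives $\Phi_v\le2(H_k+1)$. Hence (9) is at most $4H_k+5=O(\ln\kappa)$.

**Part C: Instances of value at most $\delta$.** Fix a design of finite loss. Call a label $\ell$ *heavy* at $v$ if the blocks proposing it there have total weight at least $\deg v/(\kappa R)$. In that case $t_{v,\omega}\ge1/(\kappa R^2)=\kappa\Delta$ whenever $\omega(\ell)=1$. Call $v$ *busy* if it has at least $\kappa$ heavy labels.

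At a busy vertex, $t_{v,\omega}\ge\kappa\Delta$ for at least a fraction $1-(1-1/\kappa)^\kappa\ge1/2$ of the maps $\omega$. Since $k\kappa\Delta=3$, Lemma 2(b) gives

$$\Phi_v\ge\tfrac12\,\kappa\big(\tfrac12-\tfrac14\big)=\kappa/8.$$

If at least a quarter of the edges have a busy endpoint, then (9) is at least $\kappa/32$.

Suppose instead that fewer than a quarter do. Assign each non-busy vertex a uniformly random heavy label, if it has one. Consider an edge with no busy endpoint and with a block whose two proposed labels are both heavy. It is satisfied with probability at least $1/\kappa^2$. Such edges therefore form at most a fraction $\kappa^2\delta=1/4$ of $E$.

This leaves a set $E'$ of at least $|E|/2$ edges on which every block proposes a label that is not heavy. Consequently

$$\sum_{e\in E'}c_e\le\sum_vR\cdot\frac{\deg v}{\kappa R}=\frac{2|E|}\kappa.$$

Cauchy–Schwarz gives $\sum_{e\in E'}1/c_e\ge\kappa|E|/8$, so (9) is at least $\kappa/8$.

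Every design thus has loss at least $\kappa/32$ in these units. Apply Lemma 1 with $\Lambda=\kappa|E||\Omega|/(32\Delta)$. Its additive error is at most one unit, so the gap is at least

$$\frac{\kappa/32-1}{4H_k+5}=\Omega\Big(\frac{\kappa}{\ln\kappa}\Big).\qquad∎$$

## F Proofs for the Examples

**Proof of Proposition 1.**

*The case $d=1$.* Scale so that $a_i\in[\varepsilon,1]$. For $0\le s<1$, let $S_s=\{i:a_i>s\}$. Scale the numbers $M_i$ so that the best design among the indicators of the sets $S_s$ has $C(w)=1$. Then, for every $s$,

$$\sum_{S_s}a_iM_i\le\Big(\sum_{S_s}M_i\Big)^{1/2}.$$

It follows that $g(s)=\sum_i(a_i-s)_+M_i\le\sup_{x\ge0}(\sqrt x-sx)=1/(4s)$ for $s>0$. Moreover $g(0)^2\le\sum_iM_i\le\kappa g(0)$, so $g(s)\le g(0)\le\kappa$. Splitting the integral at $\varepsilon/2$ gives

$$\frac{\mathrm{OPT}}{\mathcal L^*}\le\frac1{C^*}=\sum_i a_i^2M_i=2\int_0^1g(s)\,ds\le1+\tfrac12\ln(2\kappa).$$

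*The case $d=2$.* The sums of Section 2 now become integrals. Let $s=\kappa^{-3/5}$ and $q=\varepsilon s$. Take weak contexts $(1,\xi)$ of total mass $1$, with $\xi$ uniform on $[-1,1]$. Add one strong context $(0,1)$ of mass $q$. Normalizing the masses does not affect ratios of losses. With $V=\operatorname{diag}(\varepsilon^2,q)$, we have $\mathcal L^*\le2$.

For a design of finite loss, let $t=\mathbb E[w(\xi)]>0$, $\bar\xi=\mathbb E[w(\xi)\xi]/t$ and $T=\mathbb E[w(\xi)(\xi-\bar\xi)^2]$. The measure $w(\xi)\,d\xi/2$ has mass $t$ and density at most $1/2$. Hence $t^3/3\le T\le\mathbb E[\xi^2]=1/3$.

By (2), $C_{11}\ge\kappa^2/t$. Let $y\le q$ be the strong mass used. The vector $z=(-\bar\xi,1)$ satisfies $Jz=(0,\,y+\varepsilon T)$ and $\Sigma z=(0,\,y+T)$, so $C_{22}=\varphi(y,T)\ge T/(q+\varepsilon T)^2$. Therefore

$$\mathcal L(w)\ge\frac1t+\frac{\kappa sT}{(s+T)^2}.$$

If $T\ge s$, this is at least $\kappa s/(4T)\ge\frac34\kappa^{2/5}$. If $T<s$, it is at least $1/t+\kappa^{8/5}t^3/12$. Comparing $t$ with $\kappa^{-2/5}$ shows that this is at least $\kappa^{2/5}/12$. ∎

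**Proof of Proposition 2.** Take a strong context $x=-1$ and a weak context $x=1$, with probabilities in the ratio $\varepsilon:1$. The loss is proportional to $\varphi(\varepsilon w_1,w_2)$.

At $(y,t)=(\varepsilon,1)$, the partial derivatives of $\varphi$ have the signs of

$$(y+\varepsilon t)-2(y+t)=-2\qquad\text{and}\qquad(y+\varepsilon t)-2\varepsilon(y+t)=-2\varepsilon^2.$$

Both are negative, so the corner $w=(1,1)$ is a strict local minimum on $[0,1]^2$. The same is true of $\pi=(1/2,1/2)$ among policies. Finally, comparison with $w=(1,0)$ gives $\varphi(\varepsilon,1)/\varphi(\varepsilon,0)=(\kappa+1)/4$. ∎
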